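# Uniform Convergence for Time Series Through Chernoff Bounds for Single Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the theorem of Vapnik and Chervonenkis holds for $N$ dependent observations, given only that each fixed bounded function obeys the Chernoff bound of an independent sample of size $n$. If $n=N$ it does, at the independent rate. If $n=\rho N$ for any fixed $\rho<1$ it does not: there is a class of VC dimension at most five on which no learning rule beats guessing, in the worst case over such stationary processes. The failure is governed by the relative entropy per observation, $I$, between the sample and an independent one. For bounded classes of pseudo-dimension $V$, the expected uniform deviation is $O(\sqrt{V/n}+(V/n)\log(e+I))$. For $n=\rho N$, large $I$ and $V\ge 8\log^* I$, this quantity, truncated at one, is the minimax classification rate for the worst class, up to constants depending on $\rho$. We deduce oracle inequalities for structural risk minimization for bounded stationary series whose windows satisfy these conditions with known $n$ and $I$. No mixing rate is used.

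**Keywords:** time series prediction, uniform convergence, Chernoff bounds, structural risk minimization, secret sharing

## 1. Introduction

The proof of the theorem of Vapnik and Chervonenkis (1971) has two ingredients. One is an exponential inequality for a single function. The other is symmetrization, which reduces an infinite class to its traces on a finite sample. Exponential inequalities are available for many dependent processes. Symmetrization usually is not.

Meir (2000) describes two ways around this difficulty. The first, taken by Modha and Masry (1998), combines a Bernstein inequality with a cover of the class that is fixed in advance, and relies on bounded parameters. The second, due to Yu (1994), replaces the series by independent blocks. Meir takes the second way in order to treat all classes of finite pseudo-dimension. The cost is an assumption of absolute regularity, and a sample size reduced to the number of blocks. His comparison of the two methods, in his Remark 7, raises a basic question. Can inequalities for single functions reach all classes of finite pseudo-dimension, and at what price?

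Later work has proceeded under other hypotheses. Adams and Nobel (2010) proved uniform convergence for countable VC classes under ergodicity, without a rate. Deb and Mukherjee (2024) obtained rates from mixing coefficients and bracketing entropy. Dagan et al. (2019) and the preprint arXiv:2612.24970 work under conditions of Dobrushin type, which control conditional distributions. We know of no earlier answer to the question above.

Our answer has three parts.

1. If single functions obey the Chernoff bound with the full exponent of an independent sample, then the VC theorem holds with no further assumption (Theorem 4.2).
2. If any fixed fraction of that exponent is lost, then uniform convergence can fail in VC dimension two. Learning, by any rule, can fail in VC dimension five (Theorem 5.1).
3. The price is an additive term $(V/n)\log(e+I)$, where $I$ measures the predictability of the data in nats per observation (Theorem 4.1). For $n=\rho N$, large $I$ and $V\ge8\log^*I$, no rule can avoid it (Corollary 5.1).

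On an alphabet of size $M$ one has $I\le\log M$. The independent rate $\sqrt{V/n}$ therefore holds as soon as $n\ge V(\log\log M)^2$, and yet the alphabet cannot be removed from the bound.

Section 2 sets out the problem and gives examples. Section 3 collects the facts needed about independent samples. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 treats structural risk minimization and compares the results with earlier work. Section 7 lists open questions. Two routine proofs are placed in the appendix.

## 2. The prediction problem and the assumptions

Let $\{X_i\}$ be a stationary real process with $|X_i|\le B$. For $p\ge1$, the loss of a predictor $f:\mathbb R^d\to[-B,B]$ of memory size $d$ is
$$L(f)=\mathbb E|X_i-f(X_{i-d}^{i-1})|^p .$$
As in Meir (2000), an estimator $\hat f$ is judged by $\mathbb EL(\hat f)$. Bounding this quantity requires uniform control of averages over windows of the series.

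We therefore consider arbitrary random elements $Z_1,\dots,Z_N$ and a probability measure $P$ on their common range. Write $P_Ng=N^{-1}\sum_t g(Z_t)$ and $Pg=\int g\,dP$. For a stationary sequence, $P$ is always the marginal law.

**Definition 1.** The sample has *Chernoff size* $n$, where $0<n\le N$, if every bounded measurable $g$ satisfies
$$\log\mathbb E\exp(nP_Ng)\le nP(e^g-1). \tag{1}$$

Condition (1) yields the inequalities of Bennett and Bernstein for sample size $n$. It follows from the stronger condition
$$\mathbb E\exp(nP_Ng)\le (Pe^g)^n, \tag{2}$$
whose right side is the exact value for $n$ independent observations. By Jensen's inequality, both conditions persist when $n$ is decreased. Our upper bounds assume only (1). Our counterexamples satisfy (2).

**Definition 2.** The sample has *information at most $I$* if its law $Q$ satisfies $\mathrm{KL}(Q\|P^N)\le NI$.

For a stationary sequence, the chain rule shows that one may take for $I$ the mutual information between an observation and its past. For discrete data this is at most the entropy of $P$. Both definitions are preserved when a fixed function is applied to each observation.

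A convenient sufficient condition for (2), with $n=N/K$, is
$$\mathbb E\prod_t f_t(Z_t)\le\prod_t\|f_t\|_{L_K(P)}\qquad\text{for all } f_t\ge0 . \tag{3}$$
To see this, take $f_t=e^{g/K}$. Inequalities of this type underlie the hypermixing processes of Chiyonobu and Kusuoka (1988).

In the two examples below, $X_i=h(G_i)$ for a bounded measurable $h$, and the $Z_t$ are consecutive disjoint windows of length $D+1$.

*Markov processes.* Let $G$ be a stationary Markov chain whose transition operator satisfies $\|Tf\|_r\le\|f\|_2$ for some $r>2$. The chain of windows of $G$ has the same property. Hölder's inequality gives $\|f\,Tg\|_2\le\|f\|_K\|g\|_2$ with $K=2r/(r-2)$, and iteration gives (3). The information is at most the mutual information between $G_0$ and $G_1$.

*Gaussian processes.* Let $G$ be a centered stationary Gaussian sequence with unit variance and spectral density $\varphi\ge a>0$, normalized so that white noise has $\varphi=1$. Let $\Sigma$ be the covariance matrix of the observed stretch. Theorem 1 of Chen, Dafnis and Paouris (2015) gives (3) whenever $\Sigma$ is at most $K$ times its block diagonal part. We may thus take $K=\|\Sigma\|/a$. Comparing determinants gives $I\le\frac12(D+1)\log(1/a)$. If $\varphi$ is bounded, then so is $K$. This includes densities with jumps, for which $G$ is not even strongly mixing (Ibragimov & Rozanov, 1978, Chapter V).

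All classes are taken to be countable, to avoid questions of measurability. The upper bounds in the theorems extend to pointwise limits of such classes. The letter $C$ denotes absolute constants, and dimension bounds $V$ are positive integers.

## 3. Results for independent processes

We use three classical facts. Recall that the pseudo-dimension of a class of functions is the VC dimension of its subgraphs.

**Lemma 3.1** (Haussler, 1995). *A class of $[0,1]$-valued functions of pseudo-dimension at most $V$ contains, for every $P$ and $0<\epsilon\le1$, an $\epsilon$-net in $L_1(P)$ of size at most $e(V+1)(2e/\epsilon)^V$. In particular, for $H\ge1$ it contains an $e^{-2H}$-net of size at most $e^{6VH}$.*

**Lemma 3.2** (Hoeffding, 1963, Theorem 4). *The expectation of a convex function of a sum drawn without replacement from a finite population is at most the corresponding expectation with replacement.*

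**Lemma 3.3** (Donsker–Varadhan inequality). *For bounded measurable $\Phi$, $\mathbb E_Q\Phi\le \mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^{\Phi}$.*

We also need a bound for very small sets. Its proof uses a large ghost sample, a device of Devroye (1982).

**Lemma 3.4.** *Let $Z_1,\dots,Z_N$ be independent with law $P$, let $\mathcal C$ have VC dimension at most $V\le N$, and let $\lambda\ge1$. Let $\mathcal D$ consist of symmetric differences of members of $\mathcal C$, each of probability at most $e^{-2\lambda}$. Then*
$$\mathbb E\exp\Big(\lambda N\sup_{S\in\mathcal D}P_NS\Big)\le\exp(5N+4V\lambda).$$

**Proof:** Put $s=\lceil e^\lambda\rceil$ and add $(s-1)N$ further independent points. The set attaining the supremum contains on average at most $Ne^{-\lambda}\le N/2$ of the added points. With conditional probability at least $1/2$, it therefore contains at most $2N$ of all $sN$ points. At the cost of a factor 2, we may restrict the supremum to sets with this property.

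Condition on the unordered collection of $sN$ points. By Sauer's lemma, $\mathcal D$ has at most $(esN/V)^{2V}\le e^{2N+4V\lambda}$ traces on it. Fix a trace with at most $2N$ points. The number $Y$ of these that belong to the original sample is hypergeometric, so Lemma 3.2 gives
$$\mathbb Ee^{\lambda Y}\le(1+e^\lambda/s)^{2N}\le4^N .$$
Sum over the traces and use $2\cdot4^Ne^{2N}\le e^{5N}$. □

## 4. Uniform convergence results under Chernoff bounds

The next lemma takes the place of symmetrization. It says that a net chosen in advance for $P$ is also a net for the sample, with a radius larger by a logarithmic factor. We state it for many classes at once, for use in Section 6.

**Lemma 4.1.** *Let the sample have Chernoff size $n$ and information at most $I$. Let $\mathcal F_k$ be countably many classes of $[0,1]$-valued functions, of pseudo-dimensions at most $V_k$. Let $\sum_ke^{-c_k}\le1$, and suppose that $v_k=V_k+c_k\le n$ for all $k$. Put $v_*=\inf_kv_k$ and $\Lambda=\log((e+I)n/v_*)$. Then there are nonrandom maps $\pi_k:\mathcal F_k\to\mathcal F_k$ with*
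$$\log|\pi_k\mathcal F_k|\le6V_k\log(en/v_k),\qquad P|f-\pi_kf|\le v_k/n,$$
*such that*
$$\mathbb E\sup_k\Big\{\sup_{f\in\mathcal F_k}P_N|f-\pi_kf|-\frac{Cv_k\Lambda}{n}\Big\}\le0 . \tag{4}$$

**Proof:** *Reduction to sets.* Attach to each $Z_t$ an independent uniform variable $U_t$ on $[0,1]$. This leaves the information unchanged. It also preserves (1), because
$$\mathbb E_Ue^{(n/N)g(z,U)}\le\big(\mathbb E_Ue^{g(z,U)}\big)^{n/N}.$$
Given the $Z_t$, the expected empirical measure of the symmetric difference of the subgraphs of $f$ and $f'$ is $P_N|f-f'|$. By Jensen's inequality, it suffices to treat classes of sets.

*The nets.* Put
$$\lambda=(I+5)n/v_*,\qquad J=\lceil\log_2\lambda\rceil\le C\Lambda,\qquad H_{kj}=2^j\log(en/v_k).$$
For $0\le j\le J$, let $\pi_{kj}$ send each set of $\mathcal F_k$ to a nearest member of the $e^{-2H_{kj}}$-net of Lemma 3.1. The radius is thus squared at each step. Take $\pi_k=\pi_{k0}$, which has the first two stated properties. Define
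$$M_{kj}=\max_{S\in\mathcal F_k}P_N(\pi_{kj}S\,\triangle\,\pi_{k,j+1}S),\qquad R_k=\sup_{S\in\mathcal F_k}P_N(S\,\triangle\,\pi_{kJ}S).$$
The inner supremum in (4) is at most $\sum_{j<J}M_{kj}+R_k$.

*Each step costs $O(v_k/n)$.* Write $H=H_{kj}$. The maximum $M_{kj}$ ranges over at most $e^{18V_kH}$ sets, each of probability at most $2e^{-2H}$. Apply (1) to $H$ times the indicator of such a set. The right side of (1) is at most $2ne^{-H}\le v_k$. Hence
$$\mathbb E\exp\{H(nM_{kj}-21v_k)\}\le e^{-2v_kH}\le e^{-c_k}e^{-2^j}.$$
It follows that $Y=\sup_{k,j}H_{kj}(nM_{kj}-21v_k)_+$ satisfies $\mathbb Ee^Y\le2$, so $\mathbb EY\le1$. Since $H_{kj}\ge2^j$, we have for all $k$
$$\sum_{j<J}M_{kj}\le\frac{21Jv_k+2Y}{n}. \tag{5}$$

*The remainder.* The sets in $R_k$ have probability at most $e^{-2\lambda}$. Under the product law $P^N$, Lemma 3.4 shows that
$$\exp\{\lambda NR_k-5N-4v_k\lambda\}$$
has mean at most $e^{-c_k}$. Its supremum over $k$ therefore has mean at most one. Lemma 3.3 now gives, under the true law,
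$$\mathbb E\sup_k\Big\{R_k-\frac{4v_k}{N}\Big\}\le\frac{I+5}{\lambda}=\frac{v_*}{n}. \tag{6}$$
Add (5) and (6), and use $1\le v_*\le v_k$ and $n\le N$. □

**Theorem 4.1.** *Let the sample have Chernoff size $n$ and information at most $I$. For every class $\mathcal F$ of $[0,1]$-valued functions of pseudo-dimension at most $V$,*
$$\mathbb E\sup_{f\in\mathcal F}|P_Nf-Pf|\le C\left(\sqrt{\frac Vn}+\frac{V\log(e+I)}{n}\right). \tag{7}$$

Given Lemma 4.1, the proof is ordinary chaining on a finite set, and it appears in the appendix.

When no part of the exponent is lost, the assumption on information can be dropped.

**Theorem 4.2.** *Suppose that (1) holds with $n=N$ for all bounded $g$ of constant sign. Then every class $\mathcal F$ of $[0,1]$-valued functions of pseudo-dimension at most $V$ satisfies*
$$\mathbb E\sup_{f\in\mathcal F}|P_Nf-Pf|\le C\sqrt{V/N}.$$

**Proof:** Split $g$ into its positive and negative parts and apply the Cauchy–Schwarz inequality. This gives Chernoff size $N/2$. Permute the sample uniformly at random, which does not change $P_N$. By Theorem 4.1, it suffices to show that the permuted sample has information at most 2.

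Take a finite partition whose cells have probabilities $p_a$. By (1), cells with $p_a=0$ are almost surely not visited. Fix counts $k_a$ on the remaining cells, summing to $N$, and let $g=\log(1+k_a/(Np_a))$ on cell $a$. Then $g\ge0$ and $P(e^g-1)=1$. By Markov's inequality, these counts occur with probability at most
$$e^N\prod_a\Big(\frac{Np_a}{k_a}\Big)^{k_a}\le e^{2N}\,N!\prod_a\frac{p_a^{k_a}}{k_a!}.$$
The right side is $e^{2N}$ times their probability under $P^N$. Both laws are exchangeable, so $Q\le e^{2N}P^N$ on finite unions of rectangles. The monotone class theorem extends this to all measurable sets. Hence $\mathrm{KL}(Q\|P^N)\le2N$. □

Theorem 4.2 applies, for instance, to any sampling design of fixed size $N$ on a finite population whose inclusion indicators are negatively associated. Here $P$ is proportional to the inclusion probabilities.

*Remark 1.* Suppose that (1) is known only for $|g|\le1$, which is an assumption of Bernstein type, and let $V\le n$. Take $\lambda=\sqrt{(I+5)n/V}$, and replace the $J$ steps in Lemma 4.1 by a single step to an $e^{-2\lambda}$-net. Applying (1) to indicators bounds this step in expectation by $13V\lambda/n$. The remainder contributes $(I+5)/\lambda+4V/n$. The chaining in the appendix uses only $|g|\le1$. We obtain $C\sqrt{V(1+I)/n}$ in place of (7).

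## 5. Lower bounds

Fix $0<\rho<1$. Call a stationary process *$\rho$-admissible* if, for every finite set $\mathcal T$ of times, the observations at those times satisfy (2) with $n=\rho|\mathcal T|$.

We consider processes of pairs, each consisting of an input and a binary label. Such a process is *realizable* by a class $\mathcal H$ if its labels are given by one fixed $h\in\mathcal H$. A learning rule, possibly randomized, sees $N$ consecutive pairs and returns any classifier. Its error is measured under the marginal law.

Let $t_0=1$ and $t_{a+1}=2^{t_a}$, and let $\log^*x$ be the least $a$ with $t_a\ge x$.

**Theorem 5.1.** *Let $0<\rho<1$.*

*(a) There is a countable class $\mathcal C$ of VC dimension at most 2 such that, for every $N$, the supremum of $\mathbb E\sup_{S\in\mathcal C}|P_NS-PS|$ over $\rho$-admissible processes equals 1.*

*(b) There is a countable class $\mathcal H$ of VC dimension at most 5 such that, for every $N$ and every learning rule, the supremum of the expected error over $\rho$-admissible realizable processes is at least $1/2$.*

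*(c) There are $c>0$ and $I_0$, depending only on $\rho$, with the following property. Let $N\ge1$, $I\ge I_0$ and $V\ge8\log^*I$. Then there is a finite class of VC dimension at most $V$ for which every learning rule has expected error at least*
$$c\min\{1,\;V\log I/N\}$$
*on some $\rho$-admissible realizable process whose first $N$ observations have information at most $I$. For every $V\ge5$, the same holds with $\log I/\log\log I$ in place of $\log I$.*

**Corollary 5.1.** *Let $0<\rho<1$, $I\ge I_0$ and $V\ge8\log^*I$. Consider classification from stationary samples of size $N$ with Chernoff size $\rho N$ and information at most $I$. The minimax excess error over the best classifier in the class, maximized over classes of VC dimension at most $V$, is of order*
$$\min\Big\{1,\ \sqrt{V/N}+\frac{V\log I}{N}\Big\},$$
*with constants depending only on $\rho$. Empirical risk minimization attains this order.*

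**Proof:** For the upper bound, apply Theorem 4.1 to the loss class. Independent samples give the lower bound of order $\min\{1,\sqrt{V/N}\}$ (Devroye, Györfi, & Lugosi, 1996, Chapter 14). Theorem 5.1(c) gives the other term. □

The idea of the construction is as follows. Observations are arranged in levels, and their lengths grow geometrically with the level. Pairs of observations at higher levels hold shares of a secret, which is the entire content of the lower levels. A few observations then determine many others, and this keeps the VC dimension small. Each share alone is pure noise, and this preserves the Chernoff bound.

We may assume $\rho\ge1/2$. Put
$$\epsilon=1-\rho,\qquad K=1/\rho,\qquad m=\lceil\epsilon^{-1}\log_2(2/\epsilon)\rceil .$$
We begin by sharing one symbol. The inner product encoding comes from the work of Chor and Goldreich (1988), and was used for leakage-resilient storage by Davì, Dziembowski and Venturi (2010).

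**Lemma 5.1.** *Let $q$ be prime and $\sigma\in\mathbb F_q$. Let $r=(x,y)$ and $r'=(x',y')$ in $\mathbb F_q^m\times\mathbb F_q$ be drawn uniformly subject to*
$$y+y'+\langle x,x'\rangle=\sigma .$$
*Then $r$ and $r'$ are each uniform, and $\mathbb Ef(r)g(r')\le\|f\|_K\|g\|_K$ for all $f,g\ge0$.*

**Proof:** Uniformity is clear. Relative to the uniform law, the joint density is $1+\Gamma$, where
$$\Gamma(r,r')=\sum_{\chi\ne1}\chi\big(y+y'+\langle x,x'\rangle-\sigma\big)$$
and $\chi$ runs over the additive characters of $\mathbb F_q$.

Regard $\Gamma$ as an integral operator. Its norm from $L_1$ to $L_\infty$ is at most $q$. With $g_\chi(x')=\mathbb E_{y'}\chi(y')g(x',y')$, Parseval's identity gives
$$\|\Gamma g\|_2^2=\sum_{\chi\ne1}\mathbb E_x\big|\mathbb E_{x'}\chi(\langle x,x'\rangle)g_\chi(x')\big|^2\le q^{-m}\|g\|_2^2 .$$
By the Riesz–Thorin theorem, its norm from $L_K$ to the dual space $L_{1/\epsilon}$ is at most
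$$q^{1-2\epsilon}q^{-m\epsilon}\le\epsilon\le K-1 .$$
Both $\Gamma$ and its adjoint annihilate constants. Therefore
$$\mathbb Ef(r)g(r')\le\mathbb Ef\,\mathbb Eg+(K-1)\|f-\mathbb Ef\|_K\|g-\mathbb Eg\|_K .$$
The convexity inequality of Ricard and Xu (2016) states that, for $1<K\le2$,
$$(\mathbb Ef)^2+(K-1)\|f-\mathbb Ef\|_K^2\le\|f\|_K^2 .$$
The claim follows by the Cauchy–Schwarz inequality. □

We call the pair $(r,r')$ a *link* with secret $\sigma$. Its two ends together determine $\sigma$.

**Lemma 5.2.** *Let $L,W\ge1$ and $b\ge2$ be integers. Put $A=32(m+1)b$ and $T_j=W^2A^j$. Consider $WL$ sites, arranged in levels $1,\dots,L$ of $W$ sites each. There is a random vector $(\xi_s)$ indexed by the sites, whose possible values we call codewords, with the following properties.*

*(i) Each $\xi_s$ is uniform on a finite set $\Omega_s$, with $|\Omega_s|\ge T_L$ and $\log(2|\Omega_s|)\le T_L^2$.*

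*(ii) $\mathbb E\prod_sf_s(\xi_s)\le\prod_s\|f_s\|_K$ for all $f_s\ge0$.*

*(iii) Two codewords that differ at a site of level $j$ agree on at most $\Delta$ sites of levels $\ge j$. Here $\Delta=1$ if $W=1$ and $b=L$, and $\Delta=4W-1+\log^*L$ if $b=2$.*

**Proof:** *The links.* Consider a pair of distinct sites, of levels $i\le l$. For each $j$ with $1\le j<i$ and $l-i<b^{i-j}$, join the pair by $A^j4^{i-j}$ links. We say that these links have *stage* $i$ and *serve* level $j$. The value $\xi_s$ consists of one private uniform symbol of $\mathbb F_q$, together with one end of each link at $s$.

A link holds $2(m+1)$ symbols. The links of stage $i$ therefore hold at most
$$2(m+1)\sum_{u\ge1}W^2b^uA^{i-u}4^u\le T_i/3$$
symbols. We have $T_{i-1}+W+T_i/3\le T_i$. By induction, the private symbols of levels $\le j$ and the links of stages $\le j$ hold at most $T_j$ symbols in all. These include every symbol of every site of level $\le j$.

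*The secrets.* Choose a prime $q\in[T_L,2T_L]$, and assign a different field element $\alpha_e$ to each link $e$. Let $S_j$ be the polynomial of degree less than $T_j$ whose coefficients list the symbols of the sites of levels $\le j$, padded with zeros. Draw the private symbols first. Then draw the links one at a time, in order of stage. A link $e$ serving level $j$ receives the secret $S_j(\alpha_e)$, which is already determined at that moment.

*Properties (i) and (ii).* Each end of a link is uniform given everything drawn before that link. Hence $\xi_s$ is uniform, and $q\le|\Omega_s|\le q^{T_L}$. This gives (i).

For (ii), condition on everything except the last link. Its secret is then fixed, and only two factors depend on the link. By Lemma 5.1, we may replace these factors by their $L_K$ norms in the corresponding coordinates. Remove all links in this way, in reverse order, and finally integrate the independent private symbols.

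*Property (iii).* The two codewords have different polynomials $S_j$. They therefore share the secrets of fewer than $T_j$ links serving level $j$. Dividing by $A^j$ gives
$$\sum4^{\,i-j}<W^2, \tag{8}$$
where the sum is over pairs of agreeing sites with levels $j<i\le l$ and $l-i<b^{i-j}$.

Let $s_u$ be the number of agreeing sites at level $j+u$, and call $u\ge1$ *occupied* if $s_u>0$. Suppose that $u<u'$ are occupied and $2^u\ge W$. Then (8) forces $u'-u\ge b^u$. If $W=1$ and $b=L$, at most one $u$ is occupied, which gives $\Delta=1$.

Now let $b=2$. The occupied values with $2^u\ge W$ grow at least as fast as $t_0,t_1,\dots$ and are less than $L$. There are thus at most $\log^*L$ of them. There are at most $W$ other occupied values. Applying (8) within a single level gives $s_u-1\le\sqrt2\,W2^{-u}$, so $\sum_{u\ge1}(s_u-1)_+\le2W$. Finally, $s_0\le W-1$. The total is at most $4W-1+\log^*L$. □

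Let $\Omega$ be the disjoint union of the sets $\Omega_s$, and regard each codeword as a subset of $\Omega$. The codewords form a class of VC dimension at most $\Delta+1$. Indeed, given a shattered set, apply (iii) to a codeword that contains it and a codeword that omits only a point of lowest level.

To defeat all learning rules, we must also hide the target.

**Lemma 5.3.** *There are a finite parameter set $\Theta$, a finite set $\mathcal X$, injections $\iota_\theta:\Omega\to\mathcal X$ and classifiers $h_\theta:\mathcal X\to\{0,1\}$ with the following properties.*

*(i) The class $\{h_\theta\}$ has VC dimension at most $\Delta+4$.*

*(ii) For each codeword $w$ and each $x\in\Omega\setminus w$, there is an involution of $\Theta$ that preserves $\iota_\theta(a)$ and $h_\theta(\iota_\theta(a))$ for all $a\in w$, preserves $\iota_\theta(x)$, and changes $h_\theta(\iota_\theta(x))$.*

**Proof:** Let $E$ be the set of pairs $(w,x)$ as in (ii), and let $\Theta=\{0,1\}^E$. For $a\in\Omega$, let $E_a$ consist of the pairs with $a\in w\cup\{x\}$. Define
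$$\iota_\theta(a)=\big(a,\ \theta|_{E\setminus E_a}\big),\qquad h_\theta(\iota_\theta(a))=\sum_{w\not\ni a}\theta(w,a)\bmod2 .$$
Let $\mathcal X$ be the union of the images, and put $h_\theta=0$ outside $\iota_\theta(\Omega)$. Flipping the bit $\theta(w,x)$ gives (ii).

For (i), consider a shattered set with at least three points. Some $h_\theta$ equals one on it, so it has the form $\iota_\theta(S)$. Fix $a\in S$, and choose $h_{\theta'}$ equal to zero at $\iota_\theta(a)$ and to one on the rest of the set.

Every pair $(w,x)$ at which $\theta$ and $\theta'$ differ satisfies $S\setminus\{a\}\subseteq w\cup\{x\}$. At least one such pair has $a\notin w$, since otherwise $a$ would have the same image and the same label under both parameters. Thus for each $a\in S$ there is a codeword $w_a$ with
$$a\notin w_a,\qquad|S\setminus w_a|\le2 .$$

Fix $a_0\in S$, and let $a$ be a point of lowest level in $S\cap w_{a_0}$. The codewords $w_{a_0}$ and $w_a$ differ at the site of $a$. They agree on $S\cap w_{a_0}\cap w_a$, which occupies at least $|S|-4$ sites, none of lower level. By Lemma 5.2(iii), $|S|\le\Delta+4$. □

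**Proof of Theorem 5.1:** *The process.* Take $R$ disjoint copies of the construction, with $M=RWL$ sites in all. Put $\ell=\max\{2N,M\}$, and add $\ell-M$ dummy sites, each with a single possible value. To form a block, draw independent codewords for the copies and list the values of all $\ell$ sites in uniformly random order. Concatenate independent blocks and apply a uniform random shift.

The resulting process $\{Z_t\}$ is stationary. Its marginal $P$ is the average of the $\ell$ uniform laws $P_s$ of the sites.

*Admissibility.* Condition on the shift and the orders, and let $s(t)$ be the site used at time $t$. Lemma 5.2(ii) bounds the conditional mean of $\exp\{\rho\sum_{t\in\mathcal T}g(Z_t)\}$ by $\prod_{t\in\mathcal T}(P_{s(t)}e^g)^\rho$. Within each block the sites are drawn without replacement. By Lemma 3.2 and concavity, the mean of this product is at most
$$\Big(\frac1\ell\sum_s(P_se^g)^\rho\Big)^{|\mathcal T|}\le(Pe^g)^{\rho|\mathcal T|}.$$

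*Information.* Since $N\le\ell/2$, the sequence of the first $N$ sites has density at most $2^N$ relative to independent uniform sites. Given the sites, their values have density at most $\prod_t|\Omega_{s(t)}|$. By Lemma 5.2(i), the information is at most $T_L^2$.

*Labels.* Choose a parameter for each copy, write $\theta$ for the resulting vector, and label the dummy points zero. Replace $Z_t$ by the pair $(\iota_\theta(Z_t),h_\theta(\iota_\theta(Z_t)))$. For each fixed $\theta$ this process is admissible and realizable, with information at most $T_L^2$. The class has VC dimension at most $R(\Delta+4)$.

*The error.* Draw $\theta$ uniformly, and draw an independent test point $x$ from $P$. With probability at least $1-N/\ell$, the training sample lies within one block. Given this, with probability at least $(M/\ell)(1-1/T_L)$ the point $x$ belongs to one of the copies and lies outside that copy's codeword $w$ in the block.

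On this event, the involution of Lemma 5.3 preserves the training data and the test input, and changes the test label. Every rule then errs with conditional probability $1/2$. Hence, for some $\theta$, its expected error is at least
$$\frac12\Big(1-\frac N\ell\Big)\Big(1-\frac1{T_L}\Big)\frac M\ell . \tag{9}$$

*Parts (a) and (b).* Take $R=W=1$ and $b=L$, and let $L\to\infty$. Then $\Delta=1$, and (9) tends to $1/2$. Also, with probability tending to one, the sample lies in a single codeword, whose probability under $P$ is at most $1/T_L$. Place the classes for different $L$ on disjoint domains and take their union, extending each member by zero. A shattered set must lie within one domain, so the VC dimensions remain at most 2 and 5.

*Part (c).* Expression (9) is at least $\frac1{16}\min\{1,M/N\}$. Take
$$b=2,\qquad W=\log^*I,\qquad L=\Big\lfloor\frac{\log I}{4\log A}\Big\rfloor,\qquad R=\Big\lfloor\frac V{8W}\Big\rfloor .$$
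For $I\ge I_0$ we have $T_L^2=W^4A^{2L}\le I$. Moreover $\Delta+4\le8W$, so the VC dimension is at most $V$. Finally, $M$ is at least $V\log I$ times a positive constant depending on $\rho$.

For the last assertion, take $W=1$, $b=L$ and $R=\lfloor V/5\rfloor$. Let $L$ be the largest integer with $(32(m+1)L)^{2L}\le I$, which is of order $\log I/\log\log I$. □

*Remark 2.* The construction draws on several older ideas. Sharing by polynomial evaluation is due to Shamir (1979). Recovering more of a message from more shares is the priority encoding of Albanese et al. (1996). The removal of links one at a time follows the proof of the inequality of Finner (1992).

## 6. Structural risk minimization without blocking

We return to the series of Section 2. Fix a largest memory size $D$, which may depend on $N$. Assume that $N-D=(D+1)N'$ for an integer $N'$. The empirical error uses all available windows:
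$$\hat L_N(f)=\frac1{N-D}\sum_{i=D+1}^N|X_i-f(X_{i-d}^{i-1})|^p .$$

**Assumption 6.1.** The process is stationary, with $|X_i|\le B$. A sequence of $N'$ consecutive disjoint windows of length $D+1$ has Chernoff size $n$ and information at most $I$, where $n$ and $I$ are known.

For $1\le d\le D$ and $k\ge1$, let $\mathcal F_{d,k}$ be a class of functions from $\mathbb R^d$ to $[-B,B]$, of pseudo-dimension at most $\gamma_{d,k}$. Put
$$v_{d,k}=\gamma_{d,k}+2\log(d+1)+2\log(k+1),\qquad\Lambda=\log((e+I)n).$$
We retain only the classes with $v_{d,k}\le n$. Let $\hat f$ minimize $\hat L_N(f)+\mathrm{pen}_{d,k}$ over these classes and their members. We assume that a minimizer exists. Let $L_D^*$ be the least loss of any predictor of memory size $D$.

**Theorem 6.1.** *Under Assumption 6.1, the following hold with a constant $\kappa$ depending only on $p$ and $B$.*

*(a) For $p\ge1$ and $\mathrm{pen}_{d,k}=\kappa\big(\sqrt{v_{d,k}\log(en)/n}+v_{d,k}\Lambda/n\big)$,*
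$$\mathbb EL(\hat f)\le\min_{d,k}\Big\{\inf_{f\in\mathcal F_{d,k}}L(f)+\mathrm{pen}_{d,k}\Big\}.$$

*(b) For $p=2$ and $\mathrm{pen}_{d,k}=\kappa v_{d,k}\Lambda/n$,*
$$\mathbb EL(\hat f)-L_D^*\le2\min_{d,k}\Big\{\inf_{f\in\mathcal F_{d,k}}L(f)-L_D^*+\mathrm{pen}_{d,k}\Big\}.$$

The proof is given in the appendix.

*Remark 3.* Let $D$ be fixed, $n$ proportional to $N$, and $I$ bounded. This covers the Markov example with finite mutual information, and the Gaussian example with bounded $\varphi$. Suppose that the optimal predictor of memory size $D$ depends on the last $d$ values and is Hölder smooth of order $s$. Use clipped piecewise polynomials of a fixed degree at least $s$, with about $k$ pieces. Then $\gamma_{d,k}=O(k)$, and the squared approximation error is $O(k^{-2s/d})$. Part (b) gives
$$\mathbb EL(\hat f)-L_D^*=O\big((\log N/N)^{2s/(2s+d)}\big).$$
Up to the logarithm, this is the optimal rate for independent data (Stone, 1982). In equation (25) of Meir (2000), by contrast, the exponent is reduced by a factor depending on the mixing rate. Our hypothesis differs from his, and we do not claim that it covers all absolutely regular processes.

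*Remark 4.* No estimator can dispense with $I$ in Theorem 6.1, even for $D=1$ and $p=2$. Encode the inputs of Theorem 5.1(b) as distinct numbers in $[2,3]$. Form a scalar series by emitting in turn an input, its label and the value $-1$, with a uniform random phase.

Every window of length two is a function of a single labelled pair, and there are three types of window. If $3$ divides $N'$, Hölder's inequality over the types gives Chernoff size $\rho N'/3$. Extend each $h_\theta$ by $-1$ at the points $0$ and $1$, and by an arbitrary constant at the point $-1$. This class has pseudo-dimension at most 6 and contains the optimal predictor of memory size one. The argument for (9) shows that the worst-case excess loss is at least $1/12$ at every sample size.

*Remark 5.* We compare Theorem 5.1 with other results on the reach of union bounds. For Gaussian processes, the majorizing measure theorem (Talagrand, 1987) shows that chaining single-increment bounds is always optimal up to a constant, and a constant loss in those bounds is harmless. Park and Pham (2024) show that large suprema of positive empirical processes of independent samples are also witnessed by simple events. Theorem 5.1(a) shows that, for VC classes, such an account cannot tolerate a fixed loss in the Chernoff exponent. An argument that uses the sample only through (2) with $n=\rho N$ cannot prove the VC theorem, even if its nets or priors depend on $P$. Bassily et al. (2018) and Livni and Moran (2020) found limits of a different kind for information-theoretic and PAC-Bayesian bounds. Those concern independent samples, from which the classes in question remain learnable.

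## 7. Concluding remarks

Chernoff bounds for single functions imply the VC theorem when their exponent is exact. When a fixed fraction of the exponent is lost, they imply it up to an additive term of order $(V/n)\log(e+I)$. In the range of Corollary 5.1, this term is unavoidable for any learning rule.

Several questions remain. First, for $5\le V<8\log^*I$ our upper and lower bounds differ by a factor of at most $\log\log I$. Second, our upper bounds hold in expectation, and we have not determined the best dependence on the confidence level. Third, the penalties in Section 6 require a lower bound on the Chernoff size and a crude upper bound on the information. Finally, we do not know whether the logarithmic term disappears if the Chernoff bound is required to hold after conditioning on any subset of the observations.

## Appendix

**Proof of Theorem 4.1:** We may assume $V\le n$. Apply Lemma 4.1 to the single class $\mathcal F$, with $c_1=0$, and let $\mathcal F_0=\pi_1\mathcal F$. Replacing $\mathcal F$ by $\mathcal F_0$ changes the left side of (7) by at most $C(V/n)\log((e+I)n/V)$. This is bounded by a constant times the right side.

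For $|g|\le1$ and $|\lambda|\le1$, condition (1) gives
$$\log\mathbb E\exp\{n\lambda(P_N-P)g\}\le n\lambda^2Pg^2 .$$
Let $\mathcal G$ be a finite family of such functions with $Pg^2\le\sigma^2$, and put $a=\log(2|\mathcal G|)$. Optimizing $\lambda$ gives
$$\mathbb E\max_{g\in\mathcal G}|(P_N-P)g|\le2\sigma\sqrt{a/n}+a/n . \tag{10}$$

Let $J=\lceil\log_4(n/V)\rceil$. For $f\in\mathcal F_0$ and $0\le j\le J$, let $f_j$ be a nearest member of the $4^{-j}$-net of Lemma 3.1. Put $f_{-1}=0$ and $f_{J+1}=f$. Each increment $f_j-f_{j-1}$ is bounded by one and has second moment at most $5\cdot4^{-j}$. It ranges over at most $e^{CV(j+1)}$ functions. Summing (10) over $j$ gives
$$C\sum_{j=0}^{J+1}\Big(2^{-j}\sqrt{\frac{V(j+1)}n}+\frac{V(j+1)}n\Big)\le C\sqrt{\frac Vn}+C\frac Vn\log^2\frac{en}V .$$
The last term is at most $C\sqrt{V/n}$. □

**Proof of Theorem 6.1:** The empirical error is the average of $D+1$ empirical errors, each based on $N'$ consecutive disjoint windows. Let $P'$ be one of the corresponding empirical measures, and let $\ell_f$ be the loss of $f$ as a function of the window.

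Apply Lemma 4.1 to the classes $\mathcal F_{d,k}$, rescaled to $[0,1]$. The loss is Lipschitz in the prediction, with constant $p(2B)^{p-1}$. By (4), replacing every $f$ by its net point therefore costs a constant multiple of $v_{d,k}\Lambda/n$ in the expected suprema below. It remains to treat the nets.

(a) Let $g=\ell_f/(2B)^p\in[0,1]$. Condition (1), applied to negative multiples of $g$, gives
$$\mathbb P\{(P-P')g>\sqrt{2x/n}\}\le e^{-x}.$$
Take a union bound over all net points of all classes. With probability at least $1-e^{-x}$, each of them satisfies
$$(P-P')g\le\sqrt{14v_{d,k}\log(en)/n}+\sqrt{2x/n}.$$
Integrate over $x$ and average over the $D+1$ empirical measures. For suitable $\kappa$, the variable
$$\zeta=\sup_{d,k}\sup_{f\in\mathcal F_{d,k}}\{L(f)-\hat L_N(f)-\mathrm{pen}_{d,k}\}$$
then has $\mathbb E\zeta\le0$. For any fixed $f\in\mathcal F_{d,k}$, the definition of $\hat f$ gives $L(\hat f)\le\hat L_N(f)+\mathrm{pen}_{d,k}+\zeta$. Take expectations.

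(b) Let $f^*$ be the conditional mean given the last $D$ values, and put $g=(\ell_f-\ell_{f^*})/(4B^2)$. Then $|g|\le1$ and $Pg^2\le4Pg$. Applying (1) to $-g/8$ gives
$$\mathbb E\exp\{(n/16)(Pg-2P'g)\}\le1 .$$
Sum over the net points with weights $\exp\{-7v_{d,k}\log(en)\}$, which total at most one, and apply Jensen's inequality. After averaging over the $D+1$ empirical measures, we find that for suitable $\kappa$ the variable
$$\zeta=\sup_{d,k}\sup_{f\in\mathcal F_{d,k}}\big\{L(f)-L_D^*-2(\hat L_N(f)-\hat L_N(f^*))-2\,\mathrm{pen}_{d,k}\big\}$$
has $\mathbb E\zeta\le0$. For any fixed $f\in\mathcal F_{d,k}$,
$$L(\hat f)-L_D^*\le2\big(\hat L_N(f)-\hat L_N(f^*)+\mathrm{pen}_{d,k}\big)+\zeta .$$
Taking expectations completes the proof. □
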